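\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Paths versus rounds in non-Markovian optimal stopping]{Paths versus rounds in Monte Carlo methods for non-Markovian optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of computing, within $\eps$, the optimal stopping value of a bounded Lipschitz path-dependent functional of a scalar Brownian motion. The functional is a black box, which a randomized algorithm evaluates along paths of its choice in $r$ successive batches, called rounds. We prove that, in the worst case, at least $\exp(c\log^2(1/\eps)/\log(2r))$ paths are necessary. We also give an algorithm that attains this bound, up to the constant in the exponent, whenever $\log(2r)\le\log(1/\eps)/\log\log(1/\eps)$. In particular, methods which simulate first and optimize afterwards, such as the Longstaff--Schwartz algorithm, cannot have polynomial cost on this class, whatever the design of the paths and the approximation architecture. Any method with polynomial cost needs a number of rounds that grows like a power of $1/\eps$. The upper bound extends to Lipschitz functionals of path-dependent SDEs with Lipschitz coefficients and of fractional Brownian motion.
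\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a Brownian motion with augmented filtration $\mathbb{F}$, and let $F$ be a non-anticipative functional. We are concerned with the numerical evaluation of
\begin{equation}\label{value}
V(F)=\sup_{\tau\in\mathcal{T}_0(\mathbb{F})}\E\big[F(\tau,B)\big],
\end{equation}
where $\mathcal{T}_0(\mathbb{F})$ is the set of stopping times with values in $[0,1]$. When $F$ depends on the whole past of $B$, there is no finite-dimensional state, and simulation is the main general tool.

The best known simulation method is the regression algorithm of Longstaff and Schwartz \cite{LS}, analysed by means of learning theory by Egloff \cite{Eg} and Zanger \cite{Za}. Building on Le\~ao, Ohashi and Russo \cite{LOR}, Bezerra, Ohashi, Russo and de Souza \cite{BORS} extend it to fully non-Markovian rewards. They regard the reward as a functional of the driving noise and regress on the entire history of a discrete skeleton of $B$. They then ask how much work a prescribed accuracy $\eps$ requires. With $N$ paths and $e$ periods their Monte Carlo error is $O(N^{-2/(e+1)}\log N)$. Since $e$ grows like a power of $1/\eps$, the resulting number of paths is exponentially large.

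Other methods come with other guarantees. The random trees of Broadie and Glasserman \cite{BG} have a cost exponential in the number of exercise dates. Goldberg and Chen \cite{GC} treat general path-dependent rewards at a cost which is polynomial in the number of dates for fixed $\eps$, with a degree of order $1/\eps$. Belomestny, Kaledin and Schoenmakers \cite{BKS} study a weighted mesh for finite-dimensional Markov chains. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} obtain polynomial run times for discounted Bellman equations.

The algorithm of \cite{BORS} generates all its paths before it looks at any reward. The same is true of random trees and of stochastic meshes, and it allows all paths to be simulated in parallel. Sequential designs, as proposed by Gramacy and Ludkovski \cite{GL}, work in several rounds and use earlier simulations to decide where to simulate next. For the expectation of a bounded functional, one round of $O(\eps^{-2})$ paths is enough; see Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR} for the complexity of that problem. It is natural to ask whether (\ref{value}) can also be computed with polynomially many paths in one round, or at least in a few.

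We show that it cannot, and we determine the trade-off. Let $N(\eps,r)$ be the least number of paths with which a randomized algorithm can compute $V(F)$ within $\eps$ in $r$ rounds, for all $1$-Lipschitz $F$ with values in $[0,1]$. Theorem \ref{main} gives
\begin{equation}\label{tradeoff}
\log N(\eps,r)\asymp\frac{\log^2(1/\eps)}{\log(2r)}\qquad\text{whenever}\qquad\log(2r)\le\frac{\log(1/\eps)}{\log\log(1/\eps)},
\end{equation}
and the lower bound holds for every $r$. Thus the best one-round method has quasi-polynomial cost. Moreover, a method using $\eps^{-A}$ paths needs at least $\frac12\eps^{-c/A}$ rounds, however many processors are available. These are worst-case statements about algorithms that learn $F$ only by evaluating it.

The lower bound starts from a classical example, in which a random sign is revealed either just before or just after an exercise date. Nested examples of this kind go back to Hoover and Keisler \cite{HoK}. Bartl, Beiglb\"ock and Pammer \cite{BBP} show that no fixed number of nested conditional expectations determines optimal stopping values. To tell the two cases apart, an algorithm has to compare paths that separate exactly at the relevant date. We hide that date inside other hard stopping problems. One hard problem must then be solved before the algorithm knows where to look for the next one, which doubles the number of rounds. Chains of hidden information are familiar from parallel optimization; see Nemirovski \cite{Ne} and Balkanski and Singer \cite{BS}. The main difficulty here is that an algorithm may work on many guesses at many levels at once. We control this by a moment inequality for the progress made in a single round.

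The upper bound is a divide-and-conquer scheme on the number of correct digits. Its starting point is the pathwise dual bound of Rogers \cite{Ro} and Haugh and Kogan \cite{HaK}. The idea of iterating that bound on a residual problem is due to Chen and Glasserman \cite{CG} and, in another form, to Goldberg and Chen \cite{GC}. We combine it with a randomized test that discards most exercise dates. Restricting exercise to random dates is related to Dupuis and Wang \cite{DW}.

Section \ref{prelim} describes the model of computation and states the main result. Section \ref{hard} constructs the hard problems, and Section \ref{lower} proves the lower bound. Section \ref{upper} presents the algorithm and applies it to path-dependent SDEs. Section \ref{final} contains final remarks. The Appendix transfers the hard problems to Wiener space.

\section{Preliminaries}\label{prelim}

All logarithms are to base $2$. Unless stated otherwise, $C$ is an absolute constant whose value may change from line to line. For a c\`adl\`ag path $\omega:[0,1]\to\mathbb{R}$, write $\omega_t=\omega(t\wedge\cdot)$. Let $\mathcal{L}$ be the class of functionals $F(t,\omega)$ with values in $[0,1]$ such that
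\begin{equation}\label{lip}
|F(t,\omega)-F(t',\omega')|\le\|\omega_t-\omega'_{t'}\|_\infty+|t-t'|^{1/2}.
\end{equation}
The right-hand side is the distance $d_{1/2}$ of \cite{BORS}. Such functionals are non-anticipative. For $F\in\mathcal{L}$, the Brownian motion in (\ref{value}) is scalar.

\begin{definition}\label{algdef}
A \emph{query} is a path $\omega$, and its answer is the whole function $t\mapsto F(t,\omega)$. An \emph{algorithm with $r$ rounds and $N$ paths} submits $r$ successive finite lists of queries, at most $N$ queries in total, and then returns a number $\widehat V$. Each list, and the output, may depend in any measurable way on a random seed and on the answers already received. We denote by $N(\eps,r)$ the least $N$ for which some such algorithm satisfies
$$\PP\big\{|\widehat V-V(F)|\le\eps\big\}\ge\tfrac23\qquad\text{for every }F\in\mathcal{L}.$$
\end{definition}

\begin{remark}
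The queries need not be independent, nor have the Wiener law, and computation between rounds is free. The algorithm of \cite{BORS} with state process $B$ has one round, for any approximation architecture that is fixed in advance or fitted to the simulated data.
\end{remark}

\begin{theorem}\label{main}
There are absolute constants $c,C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and all integers $r\ge1$,
\begin{equation}\label{mainineq}
c\,\frac{\log^2(1/\eps)}{\log(2r)}\ \le\ \log N(\eps,r)\ \le\ C\left(\frac{\log^2(1/\eps)}{\log(2r)}+\log(1/\eps)\,\log\log(4r)\right).
\end{equation}
\end{theorem}

The two inequalities are proved in Sections \ref{lower} and \ref{upper}. In the range of $r$ given in (\ref{tradeoff}), the last term of (\ref{mainineq}) is at most a constant times the preceding one. We therefore have the following consequences.

\begin{corollary}
For $\eps\le\eps_0$, relation (\ref{tradeoff}) holds. In particular, $\log N(\eps,1)\asymp\log^2(1/\eps)$. Moreover, if $N(\eps,r)\le\eps^{-A}$, then $r\ge\frac12\eps^{-c/A}$.
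\end{corollary}

\section{A family of hard optimal stopping problems}\label{hard}

A \emph{stopping tree} is a finite rooted tree with transition probabilities along its edges, and with rewards at all leaves and at some inner vertices. A walker starts at the root, may stop at any vertex carrying a reward, and must stop at a leaf. The \emph{value} of the tree is the largest expected reward.

In this section and the next one, we fix integers $s,y\ge1$ and set
$$k=sy,\qquad m=2^s,\qquad M=10^4\cdot256^k,\qquad H=4mk,\qquad b=18^k.$$

\subsection{Cells and modules}
A \emph{cell} is the following tree, whose vertices record the whole history of the walker. The walker first draws a uniform letter $x_0\in\{1,\dots,M\}$. Then, for $j=1,\dots,m$, it goes through four stages:
$$\text{exit }2j-1,\qquad\text{exercise date }j,\qquad\text{exit }2j,\qquad\text{a new uniform letter }x_j.$$
At exit $i$ it leaves the cell with probability $1/(4m-i+1)$. Hence each of the $2m$ exits is taken with probability $1/(4m)$. Date $j$ is reached with probability $w_j=1-(2j-1)/(4m)\ge1/2$, and the end of the cell is reached with probability $1/2$. The leaves of the cell reached through an exit are its \emph{side outlets}. The other leaves are its \emph{main outlets}, which we identify with the words $x_0\cdots x_m$.

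Each cell carries a \emph{mark} $J$, uniform on $\{1,\dots,m\}$, and a uniform sign $\xi(x)\in\{-1,1\}$ for every word $x$ of length at most $m+1$. The marks and signs of all cells below are independent. Put $\gamma_j=1$ for $j\ne J$ and $\gamma_J=-1$.

We define random stopping trees $\cM_0,\dots,\cM_k$, called \emph{modules}. Each comes in two \emph{types} $\beta\in\{-1,1\}$. The module $\cM_0$ of type $\beta$ is a single leaf with reward $\beta$. For $i=sh+l$ with $h\ge0$ and $1\le l\le s$, the module $\cM_i$ of type $\beta$ is a cell completed as follows.
\begin{enumerate}
\item[(a)] The reward at date $j$ is $-2/w_j-1$.
\item[(b)] Each side outlet is replaced by its own copy of $\cM_{sh}$, with rewards transformed by $z\mapsto8mz-1$. This copy has type $-\gamma_j$ at exit $2j-1$ and type $\gamma_j$ at exit $2j$.
\item[(c)] Each main outlet $x_0\cdots x_m$ is replaced by its own copy of $\cM_{i-1}$, with rewards transformed by $z\mapsto8z-1$. This copy has type
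$$\xi(x_0\cdots x_{J-1})\quad\text{if }\beta=1,\qquad\qquad\xi(x_0\cdots x_J)\quad\text{if }\beta=-1.$$
\end{enumerate}
Rule (c) decides the type of the main continuation just before or just after date $J$. Rule (b) makes all the other dates unattractive.

The shape of $\cM_k$, its transition probabilities and its inner rewards are deterministic. The reward at each leaf is a deterministic affine function of the type of that leaf. Thus the types of the leaves are the only unknown data.

\subsection{The value reveals the type}

\begin{lemma}\label{valuelemma}
The module $\cM_k$ has depth at most $H$ and rewards in $[-b,b]$. If its type is $\beta$, its value differs from $\beta$ by at most $1/2$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
A cell has depth $3m+1\le4m$, which gives the bound on the depth. If $b_i\ge1$ bounds the rewards of $\cM_i$ in absolute value, we may take $b_0=1$ and $b_i=9\max(b_{i-1},mb_{sh})$. Hence $b_{s(h+1)}\le9^sm\,b_{sh}=18^sb_{sh}$.

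Consider a cell, and suppose first that the value of every attached module equals its type. Add $1$ to all rewards. Let $\beta_j=\beta_j(x_0\cdots x_{j-1})$ be the average type of the main outlets with the indicated prefix, and let $\langle\cdot\rangle$ denote the average over letters. The contributions of exits $2j-1$ and $2j$ cancel, so never stopping inside the cell yields $4\langle\beta_J\rangle$. Stopping at date $j$ after the word $x_0\cdots x_{j-1}$ changes this amount by
$$M^{-j}\big(-2-2\gamma_j-4\beta_j\big)=-4M^{-j}\big(\mathbf{1}_{\{j\ne J\}}+\beta_j\big).$$
These changes add up over the vertices at which a rule stops, and they are non-positive for $j\neq J$. It is therefore optimal to stop exactly at date $J$ when $\beta_J<0$. Subtracting $1$ again, the value is $4\langle\beta_J^+\rangle-1$.

If $\beta=1$, this equals $1+2\langle\beta_J\rangle$, and $\langle\beta_J\rangle$ is an average of at least $M$ independent signs. If $\beta=-1$, each $\beta_J$ is an average of $M$ independent signs. In both cases the value differs from $\beta$ by at most $4M^{-1/2}$ in mean.

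Now let $e_i$ be the largest, over the two types, of the mean absolute difference between the value of $\cM_i$ and its type. Changing the rewards at the outlets changes the value of a cell by at most the sum of the absolute changes, weighted by the probabilities of the outlets. Therefore
$$e_i\le4M^{-1/2}+4e_{i-1}+4me_{sh},\qquad e_0=0.$$
With $e_i'=e_i+M^{-1/2}$ this gives $e'_i\le4e'_{i-1}+4me'_{sh}$, and so $e'_{sh+l}\le8^lm\,e'_{sh}$. Hence $e_k\le16^kM^{-1/2}=1/100$, and Markov's inequality concludes the proof.
\end{proof}

The next result places these trees inside the class $\mathcal{L}$. Its proof is in the Appendix.

\begin{proposition}\label{embed}
There are a deterministic number $v_0$ and a functional $F\in\mathcal{L}$ associated with each realization of $\cM_k$ such that the following hold.
\begin{enumerate}
\item[(i)] Each path $\omega$ determines one leaf, which does not depend on the realization. The function $F(\cdot,\omega)$ depends on the realization only through the type of that leaf.
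\item[(ii)] If $\cM_k$ has type $\beta$, then $\beta\,(V(F)-v_0)>2^{-50k}$ with probability at least $0.98$.
\end{enumerate}
\end{proposition}

\section{Lower estimates for Monte Carlo methods}\label{lower}

Give $\cM_k$ a uniform random type $\beta$, independent of the marks and signs. By Proposition \ref{embed}, it is enough to study procedures that query the types of leaves and try to guess $\beta$.

\subsection{A measure of progress}
A copy of $\cM_{sh}$ inside $\cM_k$ is a \emph{block of height $h$}. The leaves are the blocks of height $0$, and $\cM_k$ is the only block of height $y$. A block $I$ of height $h+1$ consists of $s$ generations of cells, its \emph{own cells}, and of blocks of height $h$, its \emph{sub-blocks}. The sub-blocks attached to main outlets of the last generation are called \emph{main}. The others are attached to side outlets. The marks of the own cells are the \emph{own marks} of $I$.

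Let $A$ be a set of main sub-blocks of $I$. Declare the members of $A$ open, and proceed towards the root of $I$ as follows. A main outlet is open if the sub-block or own cell attached to it is open. An own cell with mark $J$ is open if it has two open main outlets whose words first differ at the letter $x_J$. We say that $A$ \emph{opens} $I$ if the top cell of $I$ is open. This property is increasing in $A$. It holds for the set of all main sub-blocks and fails for the empty set.

\begin{lemma}\label{pivotal}
For any two fixed sets $A,A'$ of main sub-blocks of $I$,
$$\PP\{A'\text{ opens }I\text{ and }A\text{ does not}\}\le2^{-s^2}\,|A'\setminus A|,$$
where the probability is over the own marks of $I$.
\end{lemma}

\begin{proof}
By monotonicity, and adding one element at a time, we may assume that $A'=A\cup\{a\}$. The event then requires each of the $s$ own cells above $a$ to be open for $A'$ and not for $A$.

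For a set $\mathcal{W}$ of words, let $D(\mathcal{W})$ be the set of positions at which two words of $\mathcal{W}$ first differ. Adding a word $x$ to $\mathcal{W}$ adds at most one element to $D(\mathcal{W})$. Indeed, let $x^*\in\mathcal{W}$ have the longest common prefix with $x$. If another $x'\in\mathcal{W}$ first differs from $x$ at an earlier position than $x^*$ does, then $x'$ first differs from $x^*$ at that same position.

Now reveal the marks generation by generation, starting with the last. For a cell above $a$, the sets of open main outlets for $A$ and for $A'$ are determined by the marks already revealed, and they differ by at most one word. So at most one of the $m$ values of its mark makes it open for $A'$ and not for $A$. The probability is at most $m^{-s}=2^{-s^2}$.
\end{proof}

For a set $Q$ of leaves and a block $I$ of height $h$, we define the \emph{progress} $\pi(I,Q)\in\{0,\dots,2^h\}$. For a leaf, $\pi(I,Q)=\mathbf{1}_{\{I\in Q\}}$. Otherwise $\pi=\pi'+\pi''$, where
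\begin{align*}
\pi'(I,Q)&=\max\{\pi(I',Q):\ I'\text{ is a sub-block of }I\},\\
\pi''(I,Q)&=\max\{x\ge0:\ A(x,Q)\text{ opens }I\},
\end{align*}
and $A(x,Q)$ is the set of main sub-blocks $I'$ with $\pi(I',Q)\ge x$. The progress depends only on $Q$ and on the marks inside $I$, and it is increasing in $Q$.

A block of height $h$ is \emph{complete} for $Q$ if its progress equals $2^h$. Since $\pi''\le\pi'$, a block of positive height is complete if and only if its complete main sub-blocks open it.

\begin{lemma}\label{hiding}
Fix $Q$ and all the marks. For a module $I$ inside $\cM_k$, let $\mu_I^{\pm}$ be the joint law of the types of the leaves of $Q$ in $I$, when $I$ has type $\pm1$.
\begin{enumerate}
\item[(i)] If $I$ is a block that is not complete, then $\mu_I^+=\mu_I^-$.
\item[(ii)] If $I$ is a block of positive height with no complete sub-block, then $\mu_I^\pm$ do not depend on the own marks of $I$.
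\end{enumerate}
\end{lemma}

\begin{proof}
Call a module \emph{blind} if its two laws coincide. We prove (i) by induction on the height. For height $0$, the leaf is not in $Q$ and there is nothing to prove.

For a block of positive height, let $A$ be the set of its complete main sub-blocks. The other main sub-blocks are blind by induction. We claim that the module starting at any own cell that is not open is blind. Suppose this is known for the next generation, and let $J$ be the mark of the cell. Given their types, the attached modules are independent. The types at the side outlets are determined by $J$. The modules at the main outlets that are not open are blind. So it suffices to consider the joint law of the types at the open main outlets.

No two of the corresponding words first differ at $x_J$. Hence two of them share the prefix $x_0\cdots x_{J-1}$ if and only if they share the prefix $x_0\cdots x_J$. By rule (c), the joint law of their types is the same for both types of the cell. This proves the claim. Applied to the top cell, it gives (i).

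In case (ii), all sub-blocks are blind. So $\mu_I^\pm$ is the product of their laws, whatever the own marks are.
\end{proof}

\subsection{The progress made in one round}
Consider a deterministic procedure that queries at most $N$ leaves in $r$ rounds. Let $Q_t$ be the set of leaves queried in the first $t$ rounds. Fix $0\le t<r$ and put
$$\Delta(I)=\pi(I,Q_{t+1})-\pi(I,Q_t),\qquad p=s^2.$$

\begin{lemma}\label{moment}
For every block $I$ of positive height,
$$\E\,\Delta(I)^p\le(3/2)^p\,\E\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_{I'\text{ sub-block of }I}\Delta(I')^p.$$
\end{lemma}

\begin{proof}
Write $\Delta(I)=\Delta'+\Delta''$ for the increments of $\pi'$ and $\pi''$. Each of the two is at most $\max_{I'}\Delta(I')\le\Sigma^{1/p}$.

Let $\mathcal{G}$ be generated by the answers of the first $t$ rounds and by all marks except the own marks of $I$. The sets $Q_t$ and $Q_{t+1}$ are $\mathcal{G}$-measurable. So is the progress of every sub-block for either set, and hence so is $\Sigma$. Let $\Omega_0\in\mathcal{G}$ be the event that no sub-block is complete for $Q_t$. Outside $\Omega_0$ we have $\Delta'=0$, and so $\Delta(I)^p\le\Sigma$.

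We claim that on $\Omega_0$, conditionally on $\mathcal{G}$, the own marks of $I$ are independent and uniform. A possible list of answers for the first $t$ rounds determines $Q_t$. Given all the marks, its probability is the probability that the leaves of this fixed set have the listed types. This equals
$$\sum_{\sigma=\pm}\PP\{I\text{ has type }\sigma,\text{ listed types outside }I\mid\text{marks}\}\ \mu_I^\sigma(\text{listed types in }I).$$
The first factor does not involve any mark inside $I$. On $\Omega_0$, the second does not involve the own marks, by Lemma \ref{hiding}(ii). Bayes' formula proves the claim.

Let $z\ge0$ be an integer. Then $(\Delta''-z)^+$ is the number of integers $x\ge1$ such that $A(x+z,Q_{t+1})$ opens $I$ and $A(x,Q_t)$ does not. Both sets are $\mathcal{G}$-measurable. On $\Omega_0$, Lemma \ref{pivotal} gives
$$\E\big[(\Delta''-z)^+\mid\mathcal{G}\big]\le2^{-p}\sum_{x\ge1}\big|A(x+z,Q_{t+1})\setminus A(x,Q_t)\big|=2^{-p}\sum_{I'\text{ main}}(\Delta(I')-z)^+.$$
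On the non-negative integers, $x\mapsto x^p$ is convex, increasing and zero at $0$. It is therefore a combination of the functions $(x-z)^+$ with non-negative coefficients. Thus $\E[(\Delta'')^p\mid\mathcal{G}]\le2^{-p}\Sigma$ on $\Omega_0$. By Minkowski's inequality, $\E[\Delta(I)^p\mid\mathcal{G}]^{1/p}\le\frac32\Sigma^{1/p}$ on $\Omega_0$, which finishes the proof.
\end{proof}

\begin{proposition}\label{guess}
A procedure that queries at most $N$ leaves in $r$ rounds guesses $\beta$ correctly with probability at most
$$\frac12+\frac N2\Big(r\,(3/4)^y\Big)^{s^2}.$$
\end{proposition}

\begin{proof}
By conditioning on the seed, we may assume that the procedure is deterministic. Applying Lemma \ref{moment} at every height gives
$$\E\big(\pi(\cM_k,Q_{t+1})-\pi(\cM_k,Q_t)\big)^p\le(3/2)^{py}\,\E|Q_{t+1}\setminus Q_t|.$$
If $\cM_k$ is complete for $Q_r$, its progress increases by at least $2^y/r$ in some round. By Markov's inequality and summation over $t$, this has probability at most $N(r(3/4)^y)^p$.

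Whether $\cM_k$ is complete is determined by the marks and the answers. If it is not, Lemma \ref{hiding}(i) shows that the answers have the same likelihood, given the marks, under both values of $\beta$. The guess is then correct with conditional probability $1/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $L=\log(1/\eps)$, and suppose first that $\log(2r)\le L/600$. Choose
$$y=\lceil5\log(2r)\rceil,\qquad s=\lfloor L/(50y)\rfloor.$$
Then $y\le6\log(2r)$, so $s\ge2$ and $s\ge L/(600\log(2r))$. Also $\eps\le2^{-50k}$.

Run an algorithm as in Definition \ref{algdef} on the functional of Proposition \ref{embed}. Each of its queries can be answered by querying one leaf. The sign of $\widehat V-v_0$ equals $\beta$ with probability at least $0.98\cdot\frac23>0.6$. Since $(4/3)^5>4$, we have $(4/3)^y\ge4r^2$, and Proposition \ref{guess} yields $N\ge\frac15(4r)^{s^2}$. As $s^2\ge4$,
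$$\log N(\eps,r)\ge s^2\log(2r)\ge\frac{L^2}{600^2\log(2r)}.$$

Now suppose that $\log(2r)>L/600$, and let $r_0=\lfloor2^{L/600-1}\rfloor$. An algorithm with at most $r_0$ paths can be run in $r_0$ rounds by omitting the empty ones. Hence $N(\eps,r)\ge\min\{r_0,N(\eps,r_0)\}$. For small $\eps$, the logarithm of this minimum is at least $L/1200$, which exceeds $L^2/(2\cdot600^2\log(2r))$.
\end{proof}

\section{Dynamic programming in few rounds}\label{upper}

We use a class of minimization problems that is closed under the two operations we need: passing to a residual problem and discarding exercise dates.

\subsection{Continuation values and solvers}
A \emph{problem} $\Pi$ consists of a standard Borel space $E$, a cemetery $\partial$, and a kernel which from $x\in E$ draws a \emph{step} $(c,G,X)\in[0,1]^2\times(E\cup\{\partial\})$. The player pays the \emph{cost} $c$, and then either pays the \emph{offer} $G$ and stops, or continues from $X$. We require $G=0$ when $X=\partial$.

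A \emph{trajectory} from $X_0=x$ is the sequence of steps $(c_t,G_t,X_t)$ up to the time $\zeta$ at which $\partial$ is reached. The problem has \emph{length at most $T$} if $\ell(x):=\E_x\zeta\le T$ for all $x$. By the Markov property, $\E_x\zeta^2\le2T^2$. We always take $T\ge16$ to be an integer and write $n=T^{10}$.

Functions on $E$ are bounded and Borel, and are given the value $0$ at $\partial$. The continuation value
$$v(x)=\inf_{1\le\tau\le\zeta}\E_x[c_1+\dots+c_\tau+G_\tau]\in[0,2]$$
is a fixed point of the dynamic programming operator
$$\cB u(x)=\E_x\big[c+\min(G,u(X))\big].$$
It is optimal to stop as soon as $G_t\le v(X_t)$. We call $u$ a \emph{subsolution} if $u\le\cB u$.

\begin{lemma}\label{comparison}
Suppose that $u\le\cB u+\delta$ for a constant $\delta\ge0$. Then $u-\delta\ell$ is a subsolution. Moreover, $u\le w+\delta\ell$ whenever $w\ge\cB w$.
\end{lemma}

\begin{proof}
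Let $Pu(x)=\E_xu(X)$. We only use that $\ell=1+P\ell$ and that, for all $u$ and $w$,
\begin{equation}\label{nonexp}
\cB u-\cB w\le P(u-w)^+.
\end{equation}
First, $\cB(u-\delta\ell)\ge\cB u-\delta P\ell\ge u-\delta\ell$. Second, $(u-w)^+\le\delta+P(u-w)^+$, and iterating this inequality gives the other assertion.
\end{proof}

A \emph{$0$-tree} at $x$ is the state $x$. A \emph{$j$-tree} at $x$ consists of $n$ independent trajectories from $x$, together with an independent $(j-1)$-tree at each state $X_t$, $0\le t<\zeta$, of each of them. On average it has at most $2(nT)^j\le T^{12j}$ steps. Note that it contains $n$ independent $(j-1)$-trees at $x$ itself.

\begin{definition}
A \emph{solver} for length $T$, with accuracy $\eta$, order $j\ge1$, $R\ge1$ rounds and work $W\ge1$, is a single randomized procedure with the following properties for every problem of length at most $T$ and every $x\in E$.
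\begin{enumerate}
\item[(i)] In each of $R$ rounds it requests independent $j$-trees at $x$ or at states seen in earlier rounds. It has no other access to the problem, and on average it requests at most $W$ trees.
\item[(ii)] Its output has variance at most $1$. The mean $u(x)$ of the output defines a subsolution with $u\ge v-\eta$.
\end{enumerate}
\end{definition}

By Lemma \ref{comparison}, also $u\le v$. The mean is required to be an exact subsolution, so that a solver of low accuracy can be used inside a computation of much higher accuracy.

\begin{lemma}\label{elementary}
The procedure that draws one trajectory and returns $\min_{1\le t\le\zeta}(c_1+\dots+c_t+G_t)$ is a solver with accuracy $3/4$.
\end{lemma}

\begin{proof}
The output lies in $[0,2]$, and its mean $u$ is a subsolution by Jensen's inequality. Condition on the first step, and put
$$Y_t=c_2+\dots+c_t+G_t,\qquad Y=\min_tY_t,\qquad D=\min(G_1,v(X_1))\in[0,1].$$
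Then $D$ is the least conditional mean of $Y_\tau$ over stopping times $\tau$. For $\theta\ge0$, stop as soon as $Y_t\le\theta$ or $c_2+\dots+c_t>\theta$. This rule gives $Y_\tau\le\theta+2\cdot\mathbf{1}_{\{Y>\theta\}}$. So the conditional probability of $\{Y>\theta\}$ is at least $(D-\theta)/2$, and the conditional mean of $Y$ is at least $D^2/4$. Hence $v-u=\E[D-Y]\le\E[D-D^2/4]\le3/4$.
\end{proof}

\subsection{Passing to the residual problem}

\begin{lemma}\label{compose}
Let $\mathsf S$ and $\mathsf S'$ be solvers for length $T$, with accuracies $\eta,\eta'\in[1/T,4/5]$. They can be combined into a solver for length $T$ with accuracy $\frac{26}{25}\eta\eta'$, in such a way that the following hold.
\begin{enumerate}
\item[(i)] If both have order $j$, $R$ rounds and work $W$, the new solver has order $j$, $5R^2$ rounds and work $T^{Cj}W^2$.
\item[(ii)] If $\mathsf S$ uses a single $j$-tree and $\mathsf S'$ is the solver of Lemma \ref{elementary}, the new solver uses a single $(j+4)$-tree.
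\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the mean of $\mathsf S$ and put $\rho=\cB u-u$. Then $0\le\rho\le v-u\le\eta$. Write $[z]$ for the point of $[0,1]$ nearest to $z$. Let $\Pi^*$ be the problem whose step from $x$ is
\begin{equation}\label{residual}
\big([\rho(x)/\eta],\ [(G-u(X))/\eta],\ X\big),
\end{equation}
and let $\cB^*$ be its operator. For every real $z$,
$$\min(G,u(X))+\eta\min\big([(G-u(X))/\eta],z\big)\le\min(G,u(X)+\eta z),$$
with equality when $0\le z\le1$. Therefore $v^*=(v-u)/\eta$ is a fixed point of $\cB^*$. It also follows that $u+\eta w$ is a subsolution of $\Pi$ whenever $w$ is a subsolution of $\Pi^*$.

We can simulate a problem $\Pi'$ close to $\Pi^*$. At any state, let $\tilde u$ denote the average of $n$ fresh runs of $\mathsf S$, so that $\E|\tilde u-u|\le n^{-1/2}$. Using $n$ additional steps $(c^i,G^i,X^i)$ from $x$, put
$$\tilde\rho(x)=\frac1n\sum_{i=1}^n\big(c^i+\min(G^i,\tilde u(X^i))\big)-\tilde u(x).$$
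Since $c+\min(G,u(X))\in[-1,2]$, we have $\E|\tilde\rho-\rho|\le4n^{-1/2}$. Define $\Pi'$ by (\ref{residual}) with $\tilde\rho$ and $\tilde u$ in place of $\rho$ and $u$, using fresh randomness at every step. It has length at most $T$. On every function, its operator differs from $\cB^*$ by at most $\delta=5/(\eta\sqrt n)$, and
$$\delta T\le5T^{-3}\le\eta'/50.$$

Let $v'$ be the continuation value of $\Pi'$, and let $w$ be the mean of $\mathsf S'$ on $\Pi'$. By Lemma \ref{comparison}, $v^*\le v'+\delta T$, and $w-\delta\ell$ is a subsolution of $\Pi^*$. So $u+\eta(w-\delta\ell)$ is a subsolution of $\Pi$. Its distance from $v$ is
$$\eta(v^*-w+\delta\ell)\le\eta(\eta'+2\delta T)\le\tfrac{26}{25}\eta\eta'.$$
It is the mean of $\tilde u(x)+\eta(\hat w-\delta\zeta)$, where $\hat w$ is the output of $\mathsf S'$ and $\zeta$ is the lifetime of a trajectory from $x$. This is the new output. Its standard deviation is at most $n^{-1/2}+\frac45(1+\sqrt2/50)<1$.

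For (i), we build a $j$-tree of $\Pi'$ from a $j$-tree of $\Pi$. One further round provides the additional steps. In $R$ more rounds, all the runs of $\mathsf S$ are carried out side by side, $n(n+2)$ of them for each step of the tree. The total number of rounds is at most $R(R+2)+R+1\le5R^2$, and the work is at most $T^{Cj}W^2$.

For (ii), take one of the first trajectories of a $(j+4)$-tree. Each of its states carries $n\ge4$ independent $(j+2)$-trees. One of these suffices to compute $\tilde u$ at that state, and one suffices to compute the sum in $\tilde\rho$. At most four such computations are needed at any state.
\end{proof}

\subsection{Discarding exercise dates}
The next lemma replaces the length of a problem by a power of the reciprocal accuracy.

\begin{lemma}\label{compress}
Let $1/\eta\ge2$ be an integer, and let $T\ge15\eta^{-3}$. Suppose there is a solver for length $15\eta^{-3}$ with accuracy $\eta$, order $j$, $R$ rounds and work $W$. Then there is a solver for length $T$ with accuracy $5\eta$, order $j$, $2R+3$ rounds and work $T^{Cj}W$.
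\end{lemma}

\begin{proof}
Let $\Pi$ have length at most $T$. Round the offers down to multiples of $\eta$, and replace each cost by a Bernoulli variable with that mean. The new problem $\Pi_1$ has an operator $\cB_1\le\cB$ and a continuation value $v_1\ge v-\eta$. We work with $\Pi_1$ from now on.

\smallskip
\noindent\textbf{Step 1: the test.}
Given a step $(c,G,X)$ with $X\ne\partial$, say that a trajectory from $X$ \emph{fails} if it incurs a unit cost no later than its first offer that is at most $G$. Let $q=q(G,X)$ be the probability of failure, with $q=0$ if $X=\partial$. Stopping at the first step that has a unit cost or an offer at most $G$ shows that $v_1(X)\le G+2q$.

We \emph{retain} the step if $c=1$, or if $X=\partial$, or if at least one of $2/\eta$ independent trial trajectories from $X$ fails. Given the step, let $\bar p$ be the probability that it is not retained. Then
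\begin{equation}\label{test}
\bar p\,\big(v_1(X)+\eta-G\big)\le(1-q)^{2/\eta}(\eta+2q)\le\eta.
\end{equation}

Let $\sigma$ be the first retained step of a trajectory, and put $\kappa=\eta^3/15$. Define $\Pi'$ by the step $(c_\sigma,G_\sigma,X_\sigma)$, which is replaced by $(c_\sigma,0,\partial)$ with probability $\kappa$, independently of everything else. We call this replacement a \emph{killing}. The length of $\Pi'$ is at most $1/\kappa=15\eta^{-3}$. Let $v'$ be its continuation value.

\smallskip
\noindent\textbf{Step 2: $v'\ge v_1-\eta$.}
An optimal rule for $\Pi'$ defines a randomized stopping time $\tau$ of the underlying trajectory of $\Pi_1$. Its expected cost in $\Pi_1$ exceeds $v'(x)$ by at most the probability of a killing at $\tau$. This probability is $\kappa$ times the expected number of retained steps up to $\tau$. So it suffices to bound that number by $15\eta^{-2}$.

First, $\E\sum_{t\le\tau}c_t\le v'(x)\le2$. Call a time $t<\zeta$ \emph{bad} if the remainder of the trajectory itself fails for the offer $G_t$. Given everything up to step $t$, this has probability $q_t=q(G_t,X_t)$.

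If $t$ is bad, $t'>t$, and there is no unit cost at the steps $t+1,\dots,t'$, then $G_{t'}>G_t$. Cut the trajectory just before each unit cost. Within a piece, the offers at bad times increase strictly, so each piece has at most $1+1/\eta$ bad times. At most $1+\sum_{t\le\tau}c_t$ pieces meet $[1,\tau]$. Since the event $\{t\le\tau\}$ is known before step $t$,
$$\E\sum_{t\le\tau}q_t=\E\,\#\{t\le\tau:\ t\text{ is bad}\}\le3(1+1/\eta)\le6/\eta.$$
The expected number of retained steps up to $\tau$ is thus at most $2+1+(2/\eta)(6/\eta)\le15\eta^{-2}$.

\smallskip
\noindent\textbf{Step 3: a subsolution of $\Pi$.}
Let $w$ be the mean of the given solver on $\Pi'$, and put
$$\bar u(x)=\E_x\big[c_\sigma+\min(G_\sigma,w^+(X_\sigma))\big].$$
Since $w$ is a subsolution of $\Pi'$, we have $\bar u\ge w^+\ge v'-\eta\ge v-3\eta$. Define
$$\cB_2f(x)=\E_x\big[c+(1-\bar p)\min(G,f(X))+\bar p\,f(X)\big].$$
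This operator satisfies (\ref{nonexp}), so Lemma \ref{comparison} applies to it. Conditioning on the first step and using $w^+\le\bar u$, we get $\bar u\le\cB_2\bar u$.

If $f\le v_1+\eta$, then (\ref{test}) gives
\begin{equation}\label{shift}
\cB_2f(x)\le\E_x\big[c+\min(G+\eta,f(X))\big]\le\cB_1(f-\eta)(x)+\eta.
\end{equation}
Taking $f=v_1+\eta$ shows that $\cB_2(v_1+\eta)\le v_1+\eta$. Hence $\bar u\le v_1+\eta$ by Lemma \ref{comparison}. We may therefore take $f=\bar u$ in (\ref{shift}). It follows that $\bar u-\eta$ is a subsolution of $\Pi_1$, and hence of $\Pi$.

\smallskip
\noindent\textbf{Step 4: the solver.}
Simulate $(c_\sigma,G_\sigma,X_\sigma)$ from $x$. Let $\tilde w$ be the average of $n$ runs of the given solver on $\Pi'$ at $X_\sigma$, with $\tilde w=0$ at $\partial$. Put $Y=c_\sigma+\min(G_\sigma,\tilde w^+)\in[0,2]$.

The mean $u_0$ of $Y$ is within $\delta=T^{-5}$ of $\bar u$, so $u_0-\eta\le\cB(u_0-\eta)+2\delta$. By Lemma \ref{comparison}, $u_0-\eta-2\delta\ell$ is a subsolution. It is at least $v-4\eta-3\delta T\ge v-5\eta$. We return the average of four independent copies of $Y-\eta-2\delta\zeta$, which has this mean and variance at most $1$.

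Finally, the states of a trajectory of $\Pi'$ lie on the underlying trajectory of $\Pi$. So a $j$-tree requested by the given solver can be extracted from a $j$-tree of $\Pi$, after one further round in which the trials for all its steps are drawn. This gives the stated rounds and work.
\end{proof}

\subsection{Overall complexity}

\begin{proposition}\label{recursion}
Let $s\ge1$ and $h\ge0$ be integers, and put $\eta_h=2^{-5-s2^h}$ and $T_h=15\eta_h^{-3}$. There is a solver for length $T_h$ with accuracy $\eta_h$, order $j_h=\lceil96s/2^h\rceil$, $R_h$ rounds and work $W_h$, where
$$\log R_h\le8(2^h-1),\qquad\log W_h\le C\,2^h(s^2+sh).$$
\end{proposition}

\begin{proof}
For $h=0$, start from Lemma \ref{elementary} and apply Lemma \ref{compose}(ii) until the accuracy is at most $\eta_0$. Each application multiplies the accuracy by $\frac{26}{25}\cdot\frac34<2^{-1/4}$ and adds $4$ to the order. The result uses a single tree of order at most $16(s+5)\le96s$. Thus $R_0=W_0=1$.

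To pass from $h$ to $h+1$, first apply Lemma \ref{compress} with $T=T_{h+1}$. Then apply Lemma \ref{compose}(i) to two copies of the resulting solver. The accuracy is now $26\eta_h^2\le\eta_{h+1}$.

Finally, we halve the order. A $j_h$-tree can be obtained in two rounds, by requesting a $j_{h+1}$-tree and then another one at every state of its last generation. This doubles the number of rounds and multiplies the work by at most $T^{Cj_h}$. Altogether,
$$R_{h+1}\le10(2R_h+3)^2\le2^8R_h^2,$$
$$\log W_{h+1}\le2\log W_h+Cj_h\log T_{h+1}\le2\log W_h+C(s^2+s2^h).$$
The first bound follows by induction. The second follows on dividing the last inequality by $2^{h+1}$ and summing over $h$.
\end{proof}

We now return to Brownian rewards, with $B$ of any dimension.

\begin{theorem}\label{discrete}
For $1\le i\le H$, let $\mathbb{Z}_i$ be a Borel functional of the path of $B$ on $[0,i/H]$, with values in $[0,1]$. Let $0<\eps\le1$, $r\ge1$ and $K=\log(2H/\eps)$. There is an algorithm with $r$ rounds that computes $\sup_{1\le\tau\le H}\E\,\mathbb{Z}_\tau$ within $\eps$, with probability at least $2/3$, by evaluating $(\mathbb{Z}_i)_{i\le H}$ along at most $N$ paths, where
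\begin{equation}\label{bound}
\log N\le C\Big(\frac{K^2}{\log(2r)}+K\log\log(4r)\Big).
\end{equation}
\end{theorem}

\begin{proof}
The states are the Brownian histories up to the dates $i/H$, $0\le i<H$. A step to a date $i<H$ has $c=0$ and $G=1-\mathbb{Z}_i$. The last step has $c=1-\mathbb{Z}_H$ and leads to $\partial$. This problem has length $H$, and its continuation value at the initial state is $1-\sup_\tau\E\,\mathbb{Z}_\tau$. The Brownian paths of a $j$-tree can be generated before any reward is evaluated. So a round of a solver is one round of queries, with one query for each trajectory.

Let $h\ge0$ be the largest integer with $8(2^h-1)\le\log r$ and $2^h\le K$, and let $s=\lceil K/2^h\rceil$. The solver of Proposition \ref{recursion} then has $\eta_h\le\eps/2$, $T_h\ge H$ and $R_h\le r$. Average $\lceil24\eps^{-2}\rceil$ runs of it, carried out side by side. By Chebyshev's inequality, the error is at most $\eps$ with probability at least $5/6$.

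The expected number of queries is at most $N_0=\lceil24\eps^{-2}\rceil T_h^{12j_h}W_h$, and
$$\log N_0\le C\big(K^2/2^h+K(h+1)\big).$$
We abort if more than $6N_0$ queries would be made, which has probability at most $1/6$. By the choice of $h$, we have $2^h\le\log(2r)$ and $2^{h+1}>\min\{K,\frac18\log(2r)\}$. This gives (\ref{bound}).
\end{proof}

Let $Z$ be a continuous $\mathbb{F}$-adapted process on $[0,1]$. Assume that there are $a\ge1$ and $\theta\in(0,1]$ such that the following hold.

\smallskip
\noindent\textbf{(H1)} $\E\sup_{t\le1}|Z(t)|^2\le a^2$.

\smallskip
\noindent\textbf{(H2)} For every $H$ there are Borel functionals $\mathbb{Z}_i$ of the path of $B$ on $[0,i/H]$, which can be evaluated along any path, such that
$$\E\max_{1\le i\le H}\ \sup_{(i-1)/H\le t\le i/H}|Z(t)-\mathbb{Z}_i|\le aH^{-\theta}.$$

\begin{corollary}\label{general}
Under \textbf{(H1)} and \textbf{(H2)}, the conclusion of Theorem \ref{discrete} holds for $\sup_{\tau\in\mathcal{T}_0(\mathbb{F})}\E\,Z(\tau)$, with $K=\theta^{-1}\log(2a/\eps)$.
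\end{corollary}

\begin{proof}
Truncate $Z$ and the $\mathbb{Z}_i$ at $\pm3a^2/\eps$. By \textbf{(H1)} this changes the value by at most $\eps/3$, and it preserves \textbf{(H2)}. Take $H=\lceil(3a/\eps)^{1/\theta}\rceil$. Rounding stopping times up to the grid shows that the discrete and continuous values differ by at most $\eps/3$. Now map the rewards affinely into $[0,1]$ and apply Theorem \ref{discrete} with accuracy $\eps^2/(18a^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
For $F\in\mathcal{L}$, take $Z(t)=F(t,B)$ and $\mathbb{Z}_i=F(i/H,B)$. The $\frac13$-H\"older norm of $B$ is integrable. So by (\ref{lip}), conditions \textbf{(H1)} and \textbf{(H2)} hold with $\theta=1/3$ and an absolute constant $a$. Corollary \ref{general} gives the result.
\end{proof}

\begin{example}
Let $X$ solve the path-dependent SDE $dX(t)=\alpha(t,X_t)\,dt+\sigma(t,X_t)\,dB(t)$ from a deterministic initial point, and let $Z(t)=F(t,X)$. Suppose that $\alpha$, $\sigma$ and $F$ are Lipschitz for $d_{1/2}$. Take $\mathbb{Z}_i$ to be $F$ evaluated along the Euler scheme with $H$ steps. The standard moment and H\"older bounds for $X$, together with the strong error of the Euler scheme (see Cont and Lu \cite[Proposition 3.2]{CL}), give \textbf{(H1)} and \textbf{(H2)} for every $\theta<1/2$.

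Similarly, let $X$ be a fractional Brownian motion written as a Volterra integral of $B$, and let $\mathbb{Z}_i=F(i/H,X)$. Then the conditions hold for every $\theta$ smaller than both $1/2$ and the Hurst index.

In both cases one round of $\exp(O(\log^2(1/\eps)))$ paths suffices. The dimensions of $X$ and $B$ affect the number of paths only through $\log a$.
\end{example}

\section{Final Remarks}\label{final}

For Lipschitz rewards given as a black box, we have determined the order of $\log N(\eps,r)$ for all $r$ in the range (\ref{tradeoff}). Beyond this range the two bounds of Theorem \ref{main} no longer match. For $r\le1/\eps$ they differ by a factor of order at most $\log\log(1/\eps)$, and we do not address whether the last term of (\ref{mainineq}) can be removed. The constants have not been optimized, and the algorithm of Section \ref{upper} is not meant for direct use. The lower bound does not exclude fast parallel methods for particular rewards, but such methods have to use more than Lipschitz continuity.

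\section{Appendix}

We prove Proposition \ref{embed}, with the notation of Section \ref{hard}. At a vertex $o$ of $\cM_k$ with reward $z$, put $f(o)=(b+z)/(2b)\in[0,1]$. Put $f=0$ at all other vertices, and also after a leaf has been passed. The added opportunities to stop with reward $0$ are of no use. So the value for $f$ is $(b+V_*)/(2b)$, where $V_*$ is the value of $\cM_k$.

\smallskip
\noindent\textbf{The functional.}
Set
$$\lambda=\frac1{2H},\qquad\delta=\frac1{32HMb},\qquad\kappa=\frac{\lambda\delta}2.$$
With $\Phi$ the standard normal distribution function, define
$$U_i(\omega)=\Phi\Big(\frac{\omega((2i-1)\lambda)-\omega((2i-2)\lambda)}{\sqrt\lambda}\Big),\qquad1\le i\le H.$$
Under Wiener measure these variables are independent and uniform. Let $U_i$ select the $i$-th move of the walker, by comparison with the cumulative transition probabilities at the current vertex. Let $o_i(\omega)$ be the position after $i$ moves. All thresholds belong to a fixed set $\Theta$ of at most $M+2m\le2M$ points. Put
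$$\chi_i(\omega)=\min\Big\{1,\ \delta^{-1}\min_{l\le i}\operatorname{dist}(U_l(\omega),\Theta)\Big\}.$$
Let $\psi_i$ be the tent function of height $1$ supported by $[(2i-1)\lambda,2i\lambda]$, and define
$$F(t,\omega)=\kappa\sum_{i=1}^H\psi_i(t)\,\chi_i(\omega)\,f(o_i(\omega)).$$
The path $\omega$ leads the walker to one leaf, and all other rewards on its way are deterministic. This proves (i).

\smallskip
\noindent\textbf{Regularity.}
The function $t\mapsto F(t,\omega)$ is Lipschitz with constant $2\kappa/\lambda\le1$. Now let $t$ lie in the support of $\psi_i$, and put $\varrho=\sup_{u\le t}|\omega(u)-\omega'(u)|$. Then $|U_l(\omega)-U_l(\omega')|\le\varrho/\sqrt\lambda$ for all $l\le i$.

If $o_i(\omega)=o_i(\omega')$, we use that $|\chi_i(\omega)-\chi_i(\omega')|\le\varrho/(\delta\sqrt\lambda)$. Otherwise, for some $l\le i$ a point of $\Theta$ lies between $U_l(\omega)$ and $U_l(\omega')$. Then both $\chi_i(\omega)$ and $\chi_i(\omega')$ are at most $\varrho/(\delta\sqrt\lambda)$. In either case,
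$$|F(t,\omega)-F(t,\omega')|\le\frac{\kappa\varrho}{\delta\sqrt\lambda}\le\varrho.$$
For $t\le t'$ we have $\varrho\le\|\omega_t-\omega'_{t'}\|_\infty$. Together with the bound in time, this gives $F\in\mathcal{L}$.

\smallskip
\noindent\textbf{The value.}
Let $F^\circ$ be defined like $F$, with every $\chi_i$ replaced by $1$. Any rule for the tree can be followed by stopping at the peaks of the tents. Conversely, for $\tau\in\mathcal{T}_0(\mathbb{F})$, let $\iota$ be the least $i\ge1$ with $\tau\le2i\lambda$. Then $F^\circ(\tau,B)\le\kappa f(o_\iota)$, and $\iota$ is a stopping time of $(\mathcal{F}_{2i\lambda})_i$. Since $U_{i+1}$ is independent of $\mathcal{F}_{2i\lambda}$, the walker is a Markov chain in this filtration. Hence
$$V(F^\circ)=\frac\kappa2+\frac{\kappa V_*}{2b}.$$
Moreover,
$$0\le V(F^\circ)-V(F)\le\kappa\,\PP\{\chi_H<1\}\le4HM\delta\kappa=\frac\kappa{8b}.$$

Put $v_0=\kappa/2$. By Lemma \ref{valuelemma}, we have $\beta V_*\ge1/2$ with probability at least $0.98$. On this event,
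$$\beta\,(V(F)-v_0)\ge\frac\kappa{8b}=\frac1{2^{10}H^2Mb^2}.$$
Since $H\le2^{2+2k}$, $M<2^{14+8k}$ and $b<2^{5k}$, the denominator is less than $2^{28+22k}\le2^{50k}$. This proves (ii). \qed

\end{document}
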